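# Strong Convergence of the Distributed Krasnosel'skiĭ–Mann Iteration: A Sharp log log k Threshold for Network Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed inexact Krasnosel'skiĭ–Mann (D-IKM) iteration of Li and Feng converges weakly to a common fixed point of nonexpansive operators over time-varying networks in real Hilbert spaces. This paper asks whether it converges in norm when the operators are linear or odd, as the centralized iteration does. The answer depends on the imbalance of the network, which measures how far the agents' accumulated influences stray from fixed proportions. It is shown that imbalance $O(\Delta_k)$, with $\Delta_k$ nondecreasing, guarantees strong convergence if and only if $\sum_k 1/(k\,\Delta_k\ln k)=\infty$. Thus imbalance of order $\ln\ln k$ is harmless, whereas imbalance of order $(\ln\ln k)^{1+\eta}$ can destroy strong convergence, even for two agents with linear operators on a complete graph. For projections onto affine subspaces and gradient steps of even convex functions, no balance is needed. The positive results extend to the block-coordinate (D-IBKM) iteration, and the same threshold governs quasi-periodic products of odd averaged operators. No regularity or compactness is assumed.

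## I. Introduction

Distributed algorithms for common fixed points grew out of methods for solving linear equations over networks [2], [3]. Li and Feng [1] formulated the problem for nonexpansive operators in real Hilbert spaces and introduced the D-IKM iteration and its random block-coordinate version, D-IBKM. They proved weak convergence over time-varying row-stochastic networks, and strong convergence under error bounds. Li and Xie [4] later obtained weak convergence to a fixed point of an average of local operators. Error bounds are restrictive in infinite dimensions. For a single linear operator $F$, they require the range of $Id-F$ to be closed, which excludes ill-posed equations.

Some hypothesis is needed for strong convergence, since it can fail for the centralized Krasnosel'skiĭ–Mann (KM) iteration [5]. The classical alternative to an error bound is symmetry. Baillon, Bruck and Reich [6] proved that the iterates of an odd averaged operator converge in norm. Bartz, Bauschke and Gao [7] recently treated general relaxation parameters for one linear operator.

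Less is known when several operators act in a nonperiodic way. Sakai [8] proved strong convergence of quasi-periodic products of orthogonal projections, and [9] extends this to further orderings. Unrestricted products of three projections can diverge [10]. For general averaged operators, the strong convergence theorems in [11] assume regularity. These results do not decide whether the D-IKM iteration converges in norm for linear operators.

This paper answers that question. Its contributions are the following.

1. For odd operators, which include affine operators with a common fixed point, the D-IKM iteration converges strongly if its imbalance is $O(\Delta_k)$ and $\sum_k1/(k\,\Delta_k\ln k)=\infty$. This covers periodic schedules, and doubly stochastic networks with a common relaxation sequence.
2. The condition is sharp. Whenever the series converges, strong convergence fails for some pair of linear operators and some schedule of imbalance $O(\Delta_k)$. The same construction shows that Sakai's theorem does not extend to two linear firmly nonexpansive operators.
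3. Under a sector condition, strong convergence holds on every network allowed in [1]. Both positive results carry over to the D-IBKM iteration, almost surely and in mean square.

Section II fixes the setting. Sections III and IV state the results for the two iterations, Section V contains the proofs, and Section VI concludes.

## II. Preliminaries and Problem Statement

*Notations:* $\mathcal H$ is a real Hilbert space, $Id$ is its identity, and $[N]=\{1,\dots,N\}$. The letter $C$ denotes positive constants that do not depend on the running indices. An operator is *averaged* if it equals $(1-\lambda)Id+\lambda F$ with $F$ nonexpansive and $\lambda\in(0,1)$. It is *firmly nonexpansive* if one can take $\lambda=1/2$.

Agent $i\in[N]$ holds a nonexpansive operator $F_i:\mathcal H\to\mathcal H$, and $X^*:=\bigcap_i Fix(F_i)$ is nonempty. With $G_i:=Id-F_i$, nonexpansiveness reads

$$2\langle G_ix-G_iy,x-y\rangle\ge\|G_ix-G_iy\|^2.\tag{1}$$

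The D-IKM iteration is

$$\hat x_{i,k}=\sum_{j=1}^Na_{ij,k}x_{j,k},\qquad x_{i,k+1}=\hat x_{i,k}+\alpha_{i,k}\big(F_i(\hat x_{i,k})+\epsilon_{i,k}-\hat x_{i,k}\big),\tag{2}$$

where the errors satisfy $\sum_k\|\epsilon_{i,k}\|<\infty$. The matrices $A_k=(a_{ij,k})$ and the parameters $\alpha_{i,k}$ together will be called the *schedule*. The following conditions are those of [1].

**Assumption 1 (Schedule).**

1. Each $A_k$ is row-stochastic with positive diagonal, and the nonzero entries have a positive lower bound independent of $k$.
2. For some $Q$, the union of the graphs of any $Q$ consecutive matrices is strongly connected.
3. For some $\alpha\in(0,1/2]$, all $\alpha_{i,k}$ lie in $[\alpha,1-\alpha]$.

Two known results will be used.

**Lemma 1 ([12]; see [1, Lemma 1]).** Under Assumption 1, let $(a^{s:k}_{ij})=A_{s-1}\cdots A_k$ for $s\ge k$, the empty product being the identity. There are probability vectors $\pi_k$ and constants $\varpi,\underline\pi>0$ and $\xi\in(0,1)$ such that

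$$|a^{s:k}_{ij}-\pi_{j,k}|\le\varpi\xi^{s-k},\qquad \pi_{i,k}\ge\underline\pi,\qquad \pi_k^\top=\pi_{k+1}^\top A_k.$$

**Lemma 2 ([1, Theorem 1]).** Under Assumption 1, the iterates of all agents in (2) converge weakly to the same point of $X^*$.

The problem is to decide when this convergence is strong for the following class of operators.

**Definition 1.** The family $\{F_i\}$ is *odd* if, after a translation of the origin, $F_i(-x)=-F_i(x)$ for all $i$ and $x$.

That translation will always be understood, so that $0\in X^*$. Every affine family with a common fixed point is odd.

## III. Strong Convergence of the D-IKM Iteration

By Lemma 1, the weighted average $z_k:=\sum_i\pi_{i,k}x_{i,k}$ obeys

$$z_{k+1}=z_k-\sum_iw_{i,k}\big(G_i(\hat x_{i,k})-\epsilon_{i,k}\big),\qquad w_{i,k}:=\pi_{i,k+1}\alpha_{i,k}.\tag{3}$$

Thus $w_{i,k}$ is the influence of agent $i$ at step $k$. Put $W_{i,k}:=\sum_{s<k}w_{i,s}$ and $W_k:=\sum_iW_{i,k}$.

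**Definition 2.** A *gauge* is a nondecreasing sequence $\Delta_k\ge1$. The weights $w_{i,k}$, or the schedule producing them, have *imbalance $O(\Delta_k)$* if there is a probability vector $\sigma$ such that

$$W_{i,k}-\sigma_iW_k=O(\Delta_k),\qquad i\in[N].$$

**Example 1.** For doubly stochastic matrices, $\pi_{i,k}=1/N$. The imbalance is then zero if the agents share their relaxation parameters, or if each uses a constant one. For a periodic schedule, $\pi_k$ is periodic by Lemma 1, so the imbalance is bounded.

The first main result allows the imbalance to grow slowly.

**Theorem 1.** Let $\{F_i\}$ be odd, let Assumption 1 hold, and let the schedule have imbalance $O(\Delta_k)$, where

$$\sum_{k\ge2}\frac1{k\,\Delta_k\ln k}=\infty.\tag{4}$$

Then the iterates of all agents in (2) converge strongly to the same point of $X^*$.

*Proof.* See Section V-A.

The second shows that (4) cannot be weakened, even for linear operators.

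**Theorem 2.** Let $\mathcal H$ be infinite-dimensional, and let $\Delta_k$ be any gauge for which (4) fails. There exist two linear nonexpansive operators, a common initial point, and a schedule satisfying Assumption 1 with imbalance $O(\Delta_k)$, such that the error-free iterates of both agents converge weakly but not strongly. The schedule can take either of the following forms.

1. $\alpha_{i,k}\equiv1/2$, and each $A_k$ is one of
$$A^+=\begin{pmatrix}3/4&1/4\\3/4&1/4\end{pmatrix},\qquad A^-=\begin{pmatrix}1/4&3/4\\1/4&3/4\end{pmatrix}.$$
2. $a_{ij,k}\equiv1/2$, and $\alpha_{i,k}\in\{1/4,3/4\}$.

*Proof.* See Section V-B.

**Remark 1.** Consider schedules of the first form. If the numbers of uses of $A^+$ and $A^-$ up to time $k$ differ by $O(\ln\ln k)$, every linear problem is solved in norm. A difference of $O((\ln\ln k)^{1+\eta})$, for any $\eta>0$, gives no such guarantee. The two theorems identify exactly which growth bounds suffice. They do not assert that every schedule of larger imbalance fails.

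**Remark 2.** The proof of Theorem 1 starts from the inequality for odd operators that underlies [6]. The new step is a corrected inner product of two iterates, which stays almost constant as both time indices advance through a window $[J,J^8]$.

The proof of Theorem 2 passes a wave packet through infinitely many orthogonal subspaces. There are of order $\ln\ln k$ transfers up to time $k$, and a transfer near time $k$ costs energy of order $1/\Delta_k$. Two ideas in the construction come from physics. Narrowing a spectrum by dispersion followed by phase modulation is the time lens of optics [13]. Producing an interaction by driving auxiliary oscillators around closed loops is the mechanism of the Mølmer–Sørensen gate [14].

The operators in Theorem 2 have a dominant skew-adjoint part in their residuals. When this is excluded, no balance is required.

**Theorem 3.** Let Assumption 1 hold. Suppose that, after a translation, $0\in X^*$ and for some $\theta>0$

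$$|\langle G_ix,y\rangle|\le\theta\big(\langle G_ix,x\rangle+\langle G_iy,y\rangle\big),\qquad x,y\in\mathcal H,\ i\in[N].\tag{5}$$

Then the conclusion of Theorem 1 holds for any imbalance.

*Proof.* See Section V-A.

**Remark 3.** Condition (5) holds with $\theta=1$ if $G_i=\nabla f$ for an even convex function $f$. Indeed, $0$ minimizes $f$, so

$$\pm\langle G_ix,y\rangle\le\langle G_ix,x\rangle+f(y)-f(0)\le\langle G_ix,x\rangle+\langle G_iy,y\rangle.$$

This includes projections onto intersecting closed affine subspaces and nonexpansive gradient steps for consistent linear equations. Theorem 3 is a network counterpart of the results of Sakai [8] and Bruck [15], and its short proof is in their spirit.

The arguments also apply to products of operators. A sequence $(i_k)$ in $[N]$ is *quasi-periodic* if, for some $Q$, every $Q$ consecutive terms contain all indices.

**Corollary 1.** Let $\mathcal H$ be infinite-dimensional and let $\Delta_k$ be a gauge. Condition (4) is equivalent to the following statement: $z_{k+1}=T_{i_k}z_k$ converges strongly whenever $T_1,\dots,T_N$ are odd and averaged, $(i_k)$ is quasi-periodic, and

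$$\#\{s<k:i_s=i\}=\sigma_ik+O(\Delta_k)$$

for some probability vector $\sigma$. If (4) fails, there is a counterexample with two linear firmly nonexpansive operators and $Q=5$.

*Proof.* See Sections V-A and V-B.

## IV. Strong Convergence of the D-IBKM Iteration

Let $\mathcal H=\mathcal H_1\oplus\cdots\oplus\mathcal H_m$ be separable. Random vectors $b_{i,k}=(b_{il,k})_l\in\{0,1\}^m$ act on $\mathcal H$ by blockwise multiplication. The D-IBKM iteration of [1] is

$$x_{i,k+1}=\hat x_{i,k}+\alpha_{i,k}b_{i,k}\big(F_i(\hat x_{i,k})+\epsilon_{i,k}-\hat x_{i,k}\big).\tag{6}$$

**Assumption 2 (Sampling and Errors).** The schedule and the initial points are deterministic. For some filtration $(\mathcal F_k)$, the variables $b_{i,k}$ and $\epsilon_{i,k}$ are $\mathcal F_{k+1}$-measurable, and

$$\mathbb P(b_{il,k}=1\mid\mathcal F_k)=p_l>0,\qquad\sum_k\big(\mathbb E\|\epsilon_{i,k}\|^2\big)^{1/2}<\infty.$$

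The error condition is somewhat stronger than its conditional version in [1].

**Theorem 4.** Let Assumption 2 hold, and let the operators and the schedule satisfy the hypotheses of Theorem 1 or of Theorem 3. Then the iterates of all agents in (6) converge in norm to the same $X^*$-valued random variable, almost surely and in mean square.

*Proof.* See Section V-C.

**Remark 4.** Condition (4) remains sharp, since (6) reduces to (2) when every block is updated. For $N=1$ the imbalance is zero. Theorem 4 then shows that oddness can replace the demicompactness used in [16] for strong convergence of the block-coordinate KM iteration.

## V. Convergence Analysis: Proofs of Theorems 1–4

Two elementary facts will be used. First, for any $a,b>1$,

$$\text{(4) holds}\iff\sum_n1/\Delta_{\lfloor a^{b^n}\rfloor}=\infty.\tag{7}$$

This is because $\Delta_k$ is monotone and the sum of $1/(k\ln k)$ over $a^{b^n}\le k<a^{b^{n+1}}$ tends to $\ln b$.

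Second, let nonnegative sequences satisfy $d_s=0$ and $d_{k+1}\le(d_k^2+a_k)^{1/2}+b_k$ for $k\ge s$. Induction gives

$$\sup_{k\ge s}d_k\le\Big(\sum_{k\ge s}a_k\Big)^{1/2}+\sum_{k\ge s}b_k.\tag{8}$$

### A. Proofs of Theorems 1 and 3

**Lemma 3.** Let Assumption 1 hold, let $0\in X^*$, and put $g_{i,k}:=G_i(\hat x_{i,k})$. The iterates (2) are bounded, and the nonnegative sequence

$$\rho_k:=\sum_i\big(\langle g_{i,k},\hat x_{i,k}\rangle+\|x_{i,k}-z_k\|^2+\|\epsilon_{i,k}\|\big)$$

is summable.

*Proof.* By (1), $\|g_{i,k}\|^2\le2\langle g_{i,k},\hat x_{i,k}\rangle$. Hence

$$\|\hat x_{i,k}-\alpha_{i,k}g_{i,k}\|^2\le\|\hat x_{i,k}\|^2-2\alpha(1-\alpha)\langle g_{i,k},\hat x_{i,k}\rangle.$$

Let $V_k^2=\sum_i\pi_{i,k}\|x_{i,k}\|^2$. Convexity and Lemma 1 give $\sum_i\pi_{i,k+1}\|\hat x_{i,k}\|^2\le V_k^2$. Therefore

$$V_{k+1}\le\Big(V_k^2-2\underline\pi\alpha(1-\alpha)\sum_i\langle g_{i,k},\hat x_{i,k}\rangle\Big)^{1/2}+\sum_i\|\epsilon_{i,k}\|.$$

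So $V_k$ is bounded. Squaring and summing shows that $\sum_k\langle g_{i,k},\hat x_{i,k}\rangle<\infty$.

It follows that $r_{i,k}:=x_{i,k+1}-\hat x_{i,k}$ is square summable. Unrolling (2) and (3) gives

$$x_{i,k}-z_k=\sum_j(a^{k:0}_{ij}-\pi_{j,0})x_{j,0}+\sum_{s<k}\sum_j(a^{k:s+1}_{ij}-\pi_{j,s+1})r_{j,s}.$$

This is square summable by Lemma 1 and Young's convolution inequality. ∎

The next lemma is the core of Theorem 1.

**Lemma 4.** Let $w_{i,k}\ge0$ satisfy $\sum_iw_{i,k}\in[\alpha,1]$ and have imbalance $O(\Delta_k)$, where (4) holds. Let $(z_k)$ be bounded, let $g_{i,k}\in\mathcal H$, and let $\delta_k\ge0$ be summable. Suppose that for all $i,k,l$:

- (a) $\|z_{k+1}-z_k+\sum_iw_{i,k}g_{i,k}\|\le\delta_k$;
- (b) $\|g_{i,k}\|^2\le\delta_k$;
- (c) $|\langle g_{i,k},z_l\rangle+\langle g_{i,l},z_k\rangle|\le\delta_k+\delta_l$.

Then $(z_k)$ converges strongly.

*Proof.* By (a) and (b), $\|z_{k+1}-z_k\|\le C\sqrt{\delta_k}$. Using also (c) with $l=k$ gives $\|z_{k+1}\|^2-\|z_k\|^2=O(\delta_k)$. Thus $\|z_k\|$ has a limit $R$.

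Put $K(k,l)=\langle z_k,z_l\rangle$ and $b_i(k,l)=\langle g_{i,k},z_l\rangle$. Then

$$K(k+1,l)-K(k,l)=-\sum_iw_{i,k}b_i(k,l)+O(\delta_k),\tag{9}$$

$$K(k,l+1)-K(k,l)=\sum_iw_{i,l}b_i(k,l)+O(\delta_k+\delta_l),\tag{10}$$

$$|b_i(k,l+1)-b_i(k,l)|+|b_i(k+1,l)-b_i(k,l)|\le C(\delta_k+\delta_{k+1}+\delta_l),\tag{11}$$

$$|b_i(k,l)|\le C\min\{\sqrt{\delta_k},\ \delta_k+\sqrt{\delta_l}\}.\tag{12}$$

Here (9) follows from (a). The first difference in (11) is at most $C\sqrt{\delta_k\delta_l}$, and the first bound in (12) follows from (b). The other three estimates follow from these by exchanging the arguments with (c).

*Step 1: choice of windows.* Let $J_n=2^{2^n}$ and

$$E_n=J_n^{-1/2}+\sum_{J_n\le j\le J_n^8}\delta_j.$$

Since $J_n^8=J_{n+3}$, the sequence $E_n$ is summable. By (7), $\Delta_{J_n^8}E_n\to0$ along a subsequence. From now on, $n$ is large and belongs to this subsequence, and $J=J_n$.

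By averaging, choose integers $p\in[J,2J]$, $m\in[J^3,2J^3]$ and $k'\in[J^7,2J^7]$ with

$$\delta_p\le CJ^{-1},\qquad\delta_m\le CJ^{-3},\qquad\sum_{k'\le j\le k'+3J^3/\alpha}\delta_j\le CJ^{-4}.\tag{13}$$

*Step 2: $K(p,m)\to R^2$.* Let $h=W_m-W_p$. Define a lattice path starting at $(p,m)$. From $(k,l)$, increase $l$ by one if $W_l-W_k\le h$, and increase $k$ by one otherwise.

Along the path, $|W_l-W_k-h|\le1$, and hence $0\le l-k\le3J^3/\alpha$. At most $1+1/\alpha$ consecutive steps are of the same kind, so each value of either coordinate occurs a bounded number of times. Stop when the first coordinate reaches $k'$, and call the endpoint $(k',l')$. All indices involved lie in $[J,J^8]$.

On the path, set

$$\theta_i(k,l)=W_{i,l}-W_{i,k}-\sigma_ih,\qquad\Psi(k,l)=K(k,l)-\sum_i\theta_i(k,l)b_i(k,l).$$

The imbalance bound gives $|\theta_i|\le C\Delta_{J^8}$. A step in $k$ changes $\theta_i$ by $-w_{i,k}$, and a step in $l$ changes it by $w_{i,l}$. In $\Psi$, these changes cancel the main terms of (9) and (10). By (11), each step therefore changes $\Psi$ by at most $C\Delta_{J^8}(\delta_k+\delta_{k+1}+\delta_l)$.

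At both endpoints, $|b_i|\le CJ^{-1/2}$ by (12) and (13). Summing along the path gives

$$|K(p,m)-K(k',l')|\le C\Delta_{J^8}E_n\to0.$$

By (13) and the Cauchy–Schwarz inequality, $\|z_{l'}-z_{k'}\|^2\le CJ^3J^{-4}\to0$. Thus $K(k',l')\to R^2$, and so $K(p,m)\to R^2$.

*Step 3: conclusion.* For fixed $s$, (9), (12) and (13) give

$$|K(p,m)-K(s,m)|\le C\sum_{k\ge s}\delta_k+CJ^{-1/2}.$$

Consequently,

$$\limsup_n\|z_s-z_m\|^2\le\|z_s\|^2-R^2+C\sum_{k\ge s}\delta_k.\tag{14}$$

The indices $m=m(n)$ do not depend on $s$, and the right side tends to zero as $s\to\infty$. By the triangle inequality, $(z_k)$ is Cauchy. ∎

*Proof of Theorem 1:* Apply (1) to the pairs $(x,y)$ and $(x,-y)$. Oddness gives

$$|\langle G_ix,y\rangle+\langle G_iy,x\rangle|\le\langle G_ix,x\rangle+\langle G_iy,y\rangle.\tag{15}$$

In the notation of Lemma 3, $\|g_{i,k}\|^2\le2\rho_k$ and $\|\hat x_{i,l}-z_l\|^2\le\rho_l$. Hence

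$$|\langle g_{i,k},z_l-\hat x_{i,l}\rangle|\le\rho_k+\rho_l.\tag{16}$$

By (3), (15) and (16), Lemma 4 applies with $\delta_k=3\rho_k$. So $z_k$ converges strongly. Since $\rho_k\to0$, all $x_{i,k}$ and $\hat x_{i,k}$ have the same limit, and every $G_i$ vanishes there. ∎

*Proof of Theorem 3:* By (3), (5) and (16),

$$|\langle z_{k+1}-z_k,z_m\rangle|\le C(\rho_k+\rho_m).$$

Taking $m=k$ and using $\|z_{k+1}-z_k\|^2\le C\rho_k$ shows that $\|z_k\|$ converges. For $s<m$, summation gives

$$\|z_s-z_m\|^2=\|z_s\|^2-\|z_m\|^2+2\langle z_m-z_s,z_m\rangle\le\|z_s\|^2-\|z_m\|^2+C\sum_{k\ge s}\rho_k+Cm\rho_m.$$

Since $\rho_k$ is summable, $m\rho_m\to0$ along a subsequence. This yields (14) with $\rho_k$ in place of $\delta_k$, and the proof ends as above. ∎

*Proof of sufficiency in Corollary 1:* Put $G_i=Id-T_i$. Averagedness gives $\langle G_{i_k}z_k,z_k\rangle\le C(\|z_k\|^2-\|z_{k+1}\|^2)$. So $(z_k)$ is bounded, and

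$$\rho_k:=\sum_{k\le s<k+Q}\langle G_{i_s}z_s,z_s\rangle$$

is summable. Let $\hat x_{i,k}=z_s$, where $s$ is the first time $s\ge k$ with $i_s=i$, and let $g_{i,k}=G_i\hat x_{i,k}$. Then $\|g_{i,k}\|^2\le2\rho_k$ and $\|\hat x_{i,k}-z_k\|^2\le2Q\rho_k$.

Take $w_{i,k}=1$ if $i=i_k$, and $w_{i,k}=0$ otherwise. By (15), Lemma 4 applies with $\delta_k=C\rho_k$. ∎

### B. Proof of Theorem 2

Assume that (4) fails. The auxiliary notation of this subsection is independent of Section V-A, and $\mathrm i$ denotes the imaginary unit. The main task is to construct an approximate trajectory of a continuous-time system with one scalar control.

**Proposition 1.** On some separable real Hilbert space, there exist skew-adjoint operators $B,S$ of norm at most $1/20$, a piecewise continuous $u:[0,\infty)\to[-1/2,1/2]$ with $\int_0^ku=O(\Delta_k)$, and a right-continuous, piecewise $C^1$ curve $y$, such that:

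- (i) $\int_0^\infty\|\dot y-(B+uS)y\|\,dt+\sum_{t>0}\|y(t)-y(t-)\|<\infty$;
- (ii) $\int_0^\infty q(y)\,dt<\infty$, where $q(x):=\|Bx\|^2+\|Sx\|^2$;
- (iii) $\|y(t_n)-o_n\|\to0$ for some times $t_n\to\infty$ and pairwise orthogonal vectors $o_n$ with $\|o_n\|\to1$.

The proof needs some parameters and two lemmas. Put

$$T_n=\exp(1.01^n),\qquad\Lambda_n=T_n^{-0.95},\qquad\beta_n=T_n(T_{n+1}^2-T_n^2)^{1/2},$$

so that $T_{n+1}=T_n^{1.01}$. Let $c_n$ be the largest power of two not exceeding $\min\{n^2,\Delta_{\lfloor T_n\rfloor}\}$, and let $\ell_n=\min_{1\le j\le n}2^{n-j}c_j$. Then $\ell_{n+1}=\min\{2\ell_n,c_{n+1}\}$ and $\sum1/\ell_n\le2\sum1/c_n$. By (7),

$$\ell_{n+1}/\ell_n\in\{1,2\},\qquad\ell_n\le\min\{n^2,\Delta_{\lfloor T_n\rfloor}\},\qquad\sum_n1/\ell_n<\infty.\tag{17}$$

Let $L_n$ be the least multiple of $2\pi\ell_n$ with $L_n\ge T_n^{1.2}$. Only large $n$ will be used, so $L_n\le2T_n^{1.2}$.

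Let $Z_n=L^2([-\Lambda_n,\Lambda_n];\mathbb C)$, regarded as mutually orthogonal spaces. On each of them, let $B$ be multiplication by $\mathrm i\omega$. Write $p^*x$ for the complex inner product, linear in $x$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. Define $g_n,h_n\in Z_n$ by

$$g_n(\omega)=\frac{\chi(\omega/\Lambda_n)}{\sqrt{2\pi}},\qquad h_n(\omega)=e^{\mathrm i(L_{n-1}+L_n)\omega+\mathrm i\beta_n\omega^2/2}g_n(\omega).$$

Both have norm at most $\Lambda_n^{1/2}$.

Use the unitary Fourier transform $\hat f(\omega)=(2\pi)^{-1/2}\int f(t)e^{-\mathrm i\omega t}dt$. Define two unit vectors of $L^2(\mathbb R)$ by

$$\gamma_n(t)=(\pi T_n^2)^{-1/4}e^{-t^2/(2T_n^2)},\qquad\hat f_n(\omega)=e^{-\mathrm i\beta_n\omega^2/2}\hat\gamma_n(\omega).$$

The function $f_n$ is a multiple of $\exp\big(-t^2/(2(T_n^2+\mathrm i\beta_n))\big)$. Since $|T_n^2+\mathrm i\beta_n|=T_nT_{n+1}$, it follows that

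$$|f_n|=\gamma_{n+1},\qquad|f_n'(t)|=\frac{|t|\,\gamma_{n+1}(t)}{T_nT_{n+1}}.\tag{18}$$

Thus $v_n:=2\gamma_{n+1}/f_n$ satisfies $|v_n|=2$ and $|v_n'(t)|\le2|t|/(T_nT_{n+1})$. Finally, put

$$\psi_n(t)=\int_t^\infty f_n(s)e^{(t-s)B}h_n\,ds+\int_{-\infty}^t\gamma_{n+1}(s)e^{(t-s)B}g_{n+1}\,ds,$$

$$K_n(t)=v_n(t)\,g_{n+1}h_n^*-\overline{v_n(t)}\,h_ng_{n+1}^*.$$

By Plancherel's theorem, each integral in $\psi_n$ has norm at most the $L^2$ norm of its scalar factor over the range of integration. In particular, $\|\psi_n(t)\|\le2$.

The first lemma says that $\psi_n$ moves from $Z_n$ to $Z_{n+1}$ and nearly solves $\dot\psi=(B+K_n)\psi$.

**Lemma 5.** Let $R_n=\dot\psi_n-(B+K_n)\psi_n$, and define $o_n\in Z_n$ by $o_n(\omega)=e^{\mathrm iL_{n-1}\omega}\chi(\omega/\Lambda_n)\hat\gamma_n(\omega)$. Then:

- (a) $\int_{\mathbb R}\|R_n\|\,dt\le CT_n^{-0.02}$.
- (b) $\int_{\mathbb R}|p^*\psi_n|^2dt\le C$ for $p\in\{g_n,h_n,g_{n+1},h_{n+1}\}$.
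- (c) Both $\psi_{n-1}(L_{n-1})$ and $\psi_n(-L_n)$ lie within $C/T_n$ of $o_n$, and $\|o_n\|\to1$.

*Proof.* (a) The function $\kappa(s)=\frac1{2\pi}\int\chi(\omega)^2e^{\mathrm i\omega s}d\omega$ is an even Schwartz function with $\int_0^\infty\kappa=1/2$. Substitution gives

$$\begin{aligned}h_n^*\psi_n(t)&=\int_0^\infty\kappa(s)f_n(t+s/\Lambda_n)\,ds,\\ g_{n+1}^*\psi_n(t)&=\int_0^\infty\kappa(s)\gamma_{n+1}(t-s/\Lambda_{n+1})\,ds.\end{aligned}\tag{19}$$

Differentiating $\psi_n$ gives

$$\dot\psi_n=B\psi_n-f_nh_n+\gamma_{n+1}g_{n+1}.\tag{20}$$

Since $v_nf_n=2\gamma_{n+1}$ and $\bar v_n\gamma_{n+1}=2f_n$,

$$R_n=v_n\big(f_n/2-h_n^*\psi_n\big)g_{n+1}+\bar v_n\big(g_{n+1}^*\psi_n-\gamma_{n+1}/2\big)h_n.$$

By (18) and (19), the two scalar brackets have $L^1$ norms at most

$$C\|f_n'\|_1/\Lambda_n\le CT_n^{0.455}\qquad\text{and}\qquad C\|\gamma_{n+1}'\|_1/\Lambda_{n+1}\le CT_n^{0.455}.$$

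The two vectors have norm at most $T_n^{-0.475}$, which proves (a).

(b) For $p=h_n$ and $p=g_{n+1}$, use (19) and Young's inequality. For the other two vectors, let $\Theta_n(\omega)=\chi(\omega/\Lambda_n)^2e^{\mathrm i\beta_n\omega^2/2}$ and

$$k_n(s):=g_n^*e^{sB}h_n=\frac1{2\pi}\int\Theta_n(\omega)e^{\mathrm i\omega(s+L_{n-1}+L_n)}d\omega.$$

Convolution with $k_n$ has norm at most one on $L^2(\mathbb R)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int_0^\infty|k_n|\le L_n^{-1/2}\|\Theta_n'\|_2\le CL_n^{-1/2}\big(\Lambda_n^{-1/2}+\beta_n\Lambda_n^{3/2}\big)\le CT_n^{-0.6+0.585}\le C.$$

Hence convolution $\mathcal K_n$ with $k_n\mathbf 1_{(-\infty,0)}$ is bounded on $L^2(\mathbb R)$, uniformly in $n$. Now use $g_n^*\psi_n=\mathcal K_nf_n$ and $h_{n+1}^*\psi_n=\mathcal K_{n+1}^*\gamma_{n+1}$.

(c) The definition of $h_n$ gives the exact identities

$$\int_{\mathbb R}\gamma_n(s)e^{(L_{n-1}-s)B}g_n\,ds=o_n=\int_{\mathbb R}f_n(s)e^{(-L_n-s)B}h_n\,ds.$$

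The errors in (c) are therefore bounded by Gaussian tails in $L^2$. These are $O(1/T_n)$, because $L_j/T_{j+1}\ge T_j^{0.19}$. Finally, $\|o_n\|\to1$ because $\Lambda_nT_n\to\infty$. ∎

The second lemma lets one real control produce prescribed second-order effects at several frequencies.

**Lemma 6.** There is an absolute constant $U$ with the following property. Let $\ell>0$, and let $\tau_\mu\in[-1,1]$ for $\mu\in\{2,4,\dots,184\}$. There is a continuous $u:[0,2\pi\ell]\to[-U,U]$ with zero integral such that the functions

$$\varphi_\mu(t)=\int_0^te^{\mathrm i\mu(t-s)/\ell}u(s)\,ds,\qquad\vartheta_\mu(t)=\int_0^tu(s)\varphi_\mu(s)\,ds$$

satisfy $\varphi_\mu(2\pi\ell)=0$ and $\vartheta_\mu(2\pi\ell)=-2\pi\mathrm i\ell^2\tau_\mu$ for all these $\mu$.

*Proof.* By scaling, take $\ell=1$. Let $u(t)=\sum_m\sqrt{r_m}\cos mt$, where $m$ ranges over $1,3,\dots,185$ and $r_m\ge0$. Orthogonality of the exponentials gives

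$$\varphi_\mu(2\pi)=0,\qquad\vartheta_\mu(2\pi)=-\mathrm i\pi\mu\sum_m\frac{r_m}{m^2-\mu^2}.$$

It remains to solve $\sum_mr_m/(m^2-\mu^2)=2\tau_\mu/\mu$ with bounded nonnegative $r_m$.

For a real polynomial $p$ of degree at most $92$, the function $p(z)/\prod_m(m^2-z)$ has the form $\sum_mr_m/(m^2-z)$. Interpolation at the $92$ points $\mu^2$ therefore gives a real solution, bounded uniformly in $\tau$. The choice $p(z)=\prod_\mu(\mu^2-z)$ gives the solution

$$r_m^0=\frac{\prod_\mu(\mu^2-m^2)}{\prod_{m'\ne m}(m'^2-m^2)}$$

of the homogeneous system. The numerator and denominator each have $(m-1)/2$ negative factors, so $r_m^0>0$. Adding a fixed large multiple of $r^0$ makes the solution nonnegative. ∎

*Proof of Proposition 1:* It suffices to construct the objects with $|u|\le U$ and with $\|B\|,\|S\|$ arbitrarily small. One then replaces $(u,S)$ by $(u/(2U),2US)$.

*Step 1: the operators.* Take the orthogonal sum of the spaces $Z_n$ and of complex lines with unit vectors $e_{n,j}$, where $n\ge n_0$ and $j\in\{0,1,2,3\}$. The real part of the inner product makes it a real Hilbert space. Let $\bar n\in\{0,1,2\}$ be the residue of $n$ modulo $3$. Extend $B$, and define $S$, by

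$$Be_{n,j}=\mathrm i\omega_{n,j}e_{n,j},\qquad\omega_{n,j}=4(8\bar n+2j+1)/\ell_n,$$

$$S=\sum_{n,j}\big(e_{n,j}d_{n,j}^*-d_{n,j}e_{n,j}^*\big),\qquad d_{n,j}=\ell_n^{-1/2}\big(h_n+\mathrm i^jg_{n+1}\big).$$

Both operators are skew-adjoint. Their norms tend to zero as $n_0\to\infty$, since $\ell_n\to\infty$ and $\sum\Lambda_n^{1/2}<\infty$. Expanding the rank-one operators shows that

$$K_n(t)=\mathrm i\ell_n\sum_{j=0}^3\tau_j(t)\,d_{n,j}d_{n,j}^*,\tag{21}$$

where $\tau_0=-\tau_2=\tfrac12\operatorname{Im}v_n$ and $\tau_3=-\tau_1=\tfrac12\operatorname{Re}v_n$. These coefficients lie in $[-1,1]$.

*Step 2: the control and the curve.* Divide $[0,\infty)$ into consecutive stages $n=n_0+1,n_0+2,\dots$ of lengths $2L_n$. Give stage $n$ the local time interval $[-L_n,L_n)$, and split it into periods of length $P=2\pi\ell_n$.

Call the twelve indices $\iota=(n',j)$ with $|n'-n|\le1$ *active*. Every other $d_\iota$ is orthogonal to $Z_n\oplus Z_{n+1}$. By (17), the active numbers $\mu_\iota=\ell_n\omega_\iota$ are even integers in $[2,184]$. They are distinct because their odd parts are distinct.

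Consider a period starting at local time $t_0$, and let $t\in[0,P)$ be the time elapsed in it. Take $u$ from Lemma 6 with $\ell=\ell_n$, prescribing $\tau_j(t_0)$ at $\mu_{n,j}$ and zero at every other frequency. Write $\varphi_\iota,\vartheta_\iota$ for the functions belonging to $\mu_\iota$. With $\psi=\psi_n(t_0)$, define $y=\psi+y^{(1)}+y^{(2)}$ on this period, where

$$y^{(1)}=\sum_{\iota\text{ active}}\varphi_\iota(t)(d_\iota^*\psi)e_\iota,\qquad y^{(2)}=tB\psi-\sum_{\iota\text{ active}}\vartheta_\iota(t)(d_\iota^*\psi)d_\iota.$$

Then $\dot y^{(1)}=By^{(1)}+uS\psi$ and $\dot y^{(2)}=B\psi+uSy^{(1)}$. Hence

$$\dot y-(B+uS)y=-(B+uS)y^{(2)}.\tag{22}$$

By Lemma 6 and (21), the left limit of $y$ at the end of the period is

$$\psi+P\big(B+K_n(t_0)\big)\psi.\tag{23}$$

The control has zero integral over each period. If the global time $k$ lies in stage $n\ge n_0+2$, then $k\ge2L_{n-1}\ge T_n$. So (17) gives $|\int_0^ku|\le C\ell_n\le C\Delta_k$.

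*Step 3: property (i).* Put $\varepsilon=\Lambda_{n-1}^{1/2}\le T_n^{-0.47}$. Active indices satisfy $\|d_\iota\|\le2\varepsilon$, $|\varphi_\iota|\le C\ell_n$ and $|\vartheta_\iota|\le C\ell_n^2$. Thus $\|y^{(2)}\|\le C\ell_n^2\varepsilon^2$.

The vector $y^{(2)}$ lies in $Z_{n-1}\oplus\cdots\oplus Z_{n+2}$, and the restrictions of $B$ and $S$ to this subspace have norm at most $C\varepsilon$. So (22) has norm at most $C\ell_n^2\varepsilon^3$.

On $[-L_n,L_n]$, formula (20) and the bound on $v_n'$ give $\|\dot\psi_n\|\le C\varepsilon^2$ and $\|\dot K_n\|\le C\varepsilon^3$. The restriction of $B+K_n$ to $Z_n\oplus Z_{n+1}$ has norm at most $C\varepsilon^2$. Therefore (23) differs from $\psi_n(t_0+P)$ by at most

$$C\ell_n^2\varepsilon^3+\int_{t_0}^{t_0+P}\|R_n\|\,dt.$$

By Lemma 5(c), passing to the next stage adds a jump of size $O(1/T_n)$. With Lemma 5(a), the total contribution of stage $n$ to (i) is at most

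$$C\big(L_n\ell_n^2\varepsilon^3+T_n^{-0.02}\big)\le C\big(n^4T_n^{-0.21}+T_n^{-0.02}\big).$$

This is summable.

*Step 4: properties (ii) and (iii).* Since $\omega_\iota|\varphi_\iota|\le C$,

$$\|By^{(1)}\|+\|S\psi\|\le C\sum_{\iota\text{ active}}|d_\iota^*\psi|.$$

The other terms of $By$ and $Sy$ are $O(\ell_n^2\varepsilon^2)$, and so is $\psi-\psi_n(t_0+t)$. Hence

$$q(y)\le C\sum_{\iota\text{ active}}|d_\iota^*\psi_n(t_0+t)|^2+C\ell_n^4\varepsilon^4.$$

By Lemma 5(b) and the definition of $d_\iota$, the integral of $q(y)$ over stage $n$ is at most

$$C/\ell_n+Cn^8T_n^{-0.68}.$$

This is summable by (17), which proves (ii). Lemma 5(c) gives (iii), with $t_n$ the starting time of stage $n$. ∎

It remains to turn the approximate trajectory into an exact orbit of (2).

*Proof of Theorem 2:* Embed the space of Proposition 1 isometrically in $\mathcal H$, and extend $B$ and $S$ by zero.

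*Step 1: the operators.* Put

$$D=-12(B^2+S^2),\qquad M_s=Id+B+sS-D.$$

Then $\langle Dx,x\rangle=12q(x)$ and $\|D\|\le0.06$, so $\|Dx\|^2\le q(x)$. Consequently,

$$\langle(M_s-Id)x,x\rangle=-12q(x),\qquad\|(M_s-Id)x\|^2\le(4+2s^2)q(x).\tag{24}$$

It follows that $2M_s-Id$ is nonexpansive for $|s|\le2$. Define

$$F_1=2M_2-Id,\qquad F_2=2M_{-2}-Id.$$

The operators $M_{\pm1}$ are invertible, since $\|M_{\pm1}-Id\|<1$. By (24) and the bounds on $\|B\|$ and $\|S\|$,

$$\|M_{\pm1}x\|^2\le\|x\|^2-18q(x),\qquad q(M_{\pm1}x)\le4q(x).\tag{25}$$

Expand the square below, use skew-adjointness in the cross terms, and absorb them with (25). This gives

$$\|M_{\pm1}x+Bp+Sp'\|^2\le\|x\|^2+C\big(\|p\|^2+\|p'\|^2\big).\tag{26}$$

*Step 2: the switching signal.* Define signs $s_k$ recursively as follows. With $\nu_k=\sum_{j<k}s_j-\int_0^ku$, let $s_k=1$ if $\nu_k\le0$, and $s_k=-1$ otherwise. Each step moves $\nu_k$ in the direction $s_k$ by an amount in $[1/2,3/2]$. Thus $|\nu_k|\le3/2$, at most four consecutive signs agree, and

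$$\sum_{j<k}s_j=O(\Delta_k).\tag{27}$$

*Step 3: an orbit that does not converge.* Let $m_k$ be the contribution of $(k,k+1]$ to the quantity in (i), and put

$$\eta_k=m_k+\Big(\int_k^{k+1}q(y)\,dt\Big)^{1/2}.$$

Then $\sum m_k<\infty$ and $\sum\eta_k^2<\infty$. On $[k,k+1]$ one has $\|y(t)-y(k)\|\le2\eta_k$, and therefore $q(y(k))\le C\eta_k^2$.

Set $y_k=y(k)+\nu_kSy(k)$. Integrating the equation in (i) gives

$$\begin{aligned}y_{k+1}-M_{s_k}y_k={}&\int_k^{k+1}(B+u(t)S)\big(y(t)-y(k)\big)dt+\nu_{k+1}S\big(y(k+1)-y(k)\big)\\&-\nu_k(B+s_kS)Sy(k)+Dy_k+r_k,\end{aligned}$$

where $\|r_k\|\le m_k$. The right side has the form $Bp_k+Sp_k'+r_k$ with $\|p_k\|+\|p_k'\|\le C\eta_k$.

Let $\zeta_{k+1}=M_{s_k}\zeta_k$ be the orbit with $\zeta_{k_0}=y_{k_0}$. By invertibility, it extends back to $k=0$. By (26) and (8),

$$\sup_{k\ge k_0}\|y_k-\zeta_k\|\le C\Big(\sum_{k\ge k_0}\eta_k^2\Big)^{1/2}+\sum_{k\ge k_0}m_k.$$

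Choose $k_0$ so that this is at most $1/4$. By (iii), $\|y_{\lfloor t_n\rfloor}-o_n\|\to0$. Since the $o_n$ are orthogonal and their norms tend to one, $(\zeta_k)$ is not Cauchy.

*Step 4: the schedules.* Start both agents at $\zeta_0$. For the first form, take $A_0=A^-$, and take $A_{k+1}=A^\pm$ according to the sign of $s_k$. For the second form, take $\alpha_{1,k}=\frac12+\frac{s_k}4$ and $\alpha_{2,k}=\frac12-\frac{s_k}4$. The identity

$$\Big(\frac12+\frac s4\Big)M_2+\Big(\frac12-\frac s4\Big)M_{-2}=M_s$$

shows in both cases that $\hat x_{1,k}=\hat x_{2,k}=\zeta_k$.

In both cases $w_{1,k}-w_{2,k}=s_k/4$, so the imbalance is $O(\Delta_k)$ by (27). By (25), $q(\zeta_k)\to0$, and hence $x_{i,k+1}-\zeta_k\to0$ by (24). Neither agent's iterates converge strongly. They converge weakly by Lemma 2. ∎

*Proof of necessity in Corollary 1:* The operators $M_1$ and $M_{-1}$ are linear and firmly nonexpansive. Steps 2 and 3 above provide the required ordering and orbit. ∎

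### C. Proof of Theorem 4

Following [16], give $\mathcal H$ the equivalent Hilbert norm $|||y|||^2=\sum_l\|y_l\|^2/p_l$. For $x=(x_i)_{i\in[N]}$, put $|x|_k^2=\sum_i\pi_{i,k}|||x_i|||^2$. By Lemma 1, these norms are equivalent uniformly in $k$.

Write $x_k=(x_{i,k})_i$ and $g_{i,k}=G_i(\hat x_{i,k})$, and let $x_{k+1}^\circ$ be the update (6) with its error term omitted. Identify each $c\in X^*$ with $(c,\dots,c)$. Expanding the square and using (1) gives

$$\mathbb E\big(|x_{k+1}^\circ-c|_{k+1}^2\mid\mathcal F_k\big)\le|x_k-c|_k^2-\underline\pi\alpha(1-\alpha)\sum_i\|g_{i,k}\|^2.\tag{28}$$

As in Lemma 3, Minkowski's inequality now yields $\sup_k\mathbb E|x_k|_k^2<\infty$ and $\sum_{k,i}\mathbb E\|g_{i,k}\|^2<\infty$.

Let $\mathsf P$ multiply the $l$-th block by $p_l$, and put $\tilde F_i=Id-\mathsf PG_i$. For $d=x-y$ and $g=G_ix-G_iy$, (1) gives

$$|||d-\mathsf Pg|||^2=|||d|||^2-2\langle d,g\rangle+\langle\mathsf Pg,g\rangle\le|||d|||^2.$$

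So the $\tilde F_i$ are nonexpansive in the new norm, with common fixed point set $X^*$. They inherit oddness. They also inherit (5), because the new inner product of $\mathsf PG_ix$ and $y$ equals $\langle G_ix,y\rangle$.

Let $\Phi_k$ be the error-free step (2) for the operators $\tilde F_i$. It is nonexpansive from $|\cdot|_k$ to $|\cdot|_{k+1}$, and $\Phi_k(x_k)=\mathbb E(x_{k+1}^\circ\mid\mathcal F_k)$. Fix $s$, and define $y_s=x_s$ and $y_{k+1}=\Phi_k(y_k)$ for $k\ge s$. Conditional orthogonality gives

$$\mathbb E|x_{k+1}^\circ-y_{k+1}|_{k+1}^2\le\mathbb E|x_k-y_k|_k^2+\sum_i\mathbb E\|g_{i,k}\|^2.$$

By (8) and Assumption 2,

$$\sup_{k\ge s}\mathbb E|x_k-y_k|_k^2\to0\qquad\text{as }s\to\infty.$$

Deleting finitely many steps preserves the hypotheses on the schedule. Theorem 1 or 3 therefore shows that, on every sample path, $y_k$ converges strongly to a point of $X^*$. Since $|y_k|_k\le|x_s|_s$, this convergence also holds in mean square. Hence $(x_k)$ is Cauchy in mean square, and its limit $x_\infty$ takes values in the closed set $X^*$.

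For almost sure convergence, (28) and Jensen's inequality give

$$\mathbb E\big(|x_{k+1}-c|_{k+1}\mid\mathcal F_k\big)\le|x_k-c|_k+C\sum_i\mathbb E\big(\|\epsilon_{i,k}\|\mid\mathcal F_k\big).$$

The last terms are almost surely summable. The Robbins–Siegmund theorem [17] states that a nonnegative adapted sequence satisfying such an inequality converges almost surely.

Apply this to a countable dense set of points $c\in X^*$. By density, almost surely $|x_k-c|_k$ converges for every $c\in X^*$. A subsequence of $(x_k)$ converges almost surely to $x_\infty$. Taking $c=x_\infty$ on each sample path shows that the whole sequence does. ∎

## VI. Conclusion

For linear and odd operators, a time-varying network can destroy the strong convergence of the KM iteration. A bound $O(\Delta_k)$ on the imbalance prevents this exactly when $\sum_k1/(k\,\Delta_k\ln k)$ diverges. The same threshold applies to the block-coordinate iteration and to quasi-periodic products, while operators satisfying the sector condition need no balance. It remains open to characterize the individual schedules for which every linear problem is solved in norm.

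## References

[1] X. Li and G. Feng, "Distributed algorithms for computing a common fixed point of a group of nonexpansive operators," arXiv:1902.02481, 2019.

[2] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, vol. 60, pp. 2863–2878, 2015.

[3] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," *IEEE Trans. Autom. Control*, vol. 63, pp. 2833–2843, 2018.

[4] X. Li and L. Xie, "Distributed algorithms for computing a fixed point of multi-agent nonexpansive operators," arXiv:1911.03132, 2019.

[5] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel J. Math.*, vol. 22, pp. 81–86, 1975.

[6] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston J. Math.*, vol. 4, pp. 1–9, 1978.

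[7] S. Bartz, H. H. Bauschke, and Y. Gao, "Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case," arXiv:2512.22817, 2025.

[8] M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Appl. Anal.*, vol. 59, pp. 109–120, 1995.

[9] R. Eskandari and M. S. Moslehian, "Convergence of random products of countably infinitely many projections," *J. Approx. Theory*, vol. 317, 106286, 2026.

[10] E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, vol. 223, pp. 175–186, 2014.

[11] H. H. Bauschke, D. Noll, and H. M. Phan, "Linear and strong convergence of algorithms involving averaged nonexpansive operators," *J. Math. Anal. Appl.*, vol. 421, pp. 1–20, 2015.

[12] P. Xie, K. You, R. Tempo, S. Song, and C. Wu, "Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs," *IEEE Trans. Autom. Control*, vol. 63, pp. 4331–4337, 2018.

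[13] M. Karpiński, M. Jachura, L. J. Wright, and B. J. Smith, "Bandwidth manipulation of quantum light by an electro-optic time lens," *Nature Photonics*, vol. 11, pp. 53–57, 2017.

[14] A. Sørensen and K. Mølmer, "Entanglement and quantum computation with ions in thermal motion," *Phys. Rev. A*, vol. 62, 022311, 2000.

[15] R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *J. Funct. Anal.*, vol. 18, pp. 15–26, 1975.

[16] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, pp. 1221–1248, 2015.

[17] H. Robbins and D. Siegmund, "A convergence theorem for nonnegative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.
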